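# The multivariable Covariance Extension Equation: An exponential lower bound for exact solution by eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard algebraic Riccati equation of order $N$ reduces to an eigenvalue problem of size $2N$. We ask whether a similar reduction exists for the modified Riccati equation with which Cui and Lindquist solve $\ell\times\ell$ analytic interpolation problems with $n+1$ conditions and degree at most $\ell n$. We take the spectral-zero polynomial to be scalar, so that the interpolant exists and is unique. For $\ell\ge2$, $n\ge8$ and almost all data, every exact finite procedure built from arithmetic and eigenvalue problems needs an eigenvalue problem of size $2^{\Omega(\ell^2n)}$. Size $2^{\ell^2n}$ always suffices. This holds for every pattern of derivative constraints, including covariance extension. The proof embeds a rank assignment problem with full symmetric Galois group in the interpolation problem.

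## I. Introduction

Let $z_0=0,z_1,\dots,z_m$ be distinct points of the open unit disc. We seek a real rational $\ell\times\ell$ function $F$, analytic in the closed disc and with positive definite Hermitian part on the circle, such that

$$\frac1{\nu!}F^{(\nu)}(z_j)=W_{j\nu},\qquad j=0,\dots,m,\quad \nu=0,\dots,n_j-1. \tag{1}$$

Its McMillan degree is to be at most $\ell n$, where $n+1=\sum_j n_j$. The data are assumed to be self-conjugate, to have a positive definite Pick matrix, and to be normalized by $W_{00}=\frac12I$. The case $m=0$ is covariance extension.

Cui and Lindquist [1], [2] reduced this problem to the Covariance Extension Equation (CEE)

$$P=\Gamma(P-PH'HP)\Gamma'+(u+U\Sigma+U\Gamma PH')(u+U\Sigma+U\Gamma PH')' \tag{2}$$

for an $\ell n\times\ell n$ matrix $P$. Here $'$ denotes transposition, $(H,J)$ is a pair in observer form with $J$ nilpotent, $\Gamma=J-\Sigma H$, and $u,U$ depend rationally on the data. The matrix $\Sigma$ holds the coefficients of a matrix polynomial $\Sigma(z)$ that prescribes the spectral zeros. Throughout we take $\Sigma(z)=\sigma(z)I$, with $\sigma$ a monic real Schur polynomial of degree $n$. Existence and uniqueness are then known [4].

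The scalar CEE is due to Byrnes and Lindquist [3]. Both it and (2) have been solved by homotopy continuation [1], [2], [5]. For a standard Riccati equation one can instead compute an invariant subspace. It is therefore natural to ask whether continuation could be replaced by finitely many eigenvalue problems, standard Riccati equations, or scalar interpolation problems of moderate size.

Let $s$ be the least size of eigenvalue problems from which $P$ can be obtained exactly, with any finite number of them allowed. We prove that, for $\ell\ge2$, $n\ge8$, any multiplicities $n_j$ and almost all data,

$$\left(\frac{4^{\lfloor n/8\rfloor}}{3}\right)^{2\lfloor \ell/2\rfloor^2}\le s\le 2^{\ell^2n}. \tag{3}$$

Thus $\log s$ has the order of $\ell^2n$, the number of unknowns in the homotopy of [1]. The factor $\ell^2$ comes from the coupling between channels, since diagonal data have $s\le2^n$. A count of complex solutions would not by itself give such a bound: a standard Riccati equation also has exponentially many.

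Our model of computation is the root computation tree of Bannister, Devanny, Eppstein and Goodrich [6]. Galois groups were applied to pole placement by Byrnes and Stevens [7], and the counting of dynamic compensators as rational curves in a Grassmannian is due to Ravi, Rosenthal and Wang [8]. For a recent count in $\mathcal H_2$ model reduction, see [9]. We identify a symmetric group by the method of Harris [10], with dimension counts in the manner of Sottile and White [11]. We are not aware of an earlier lower bound of this kind for the matrix interpolation problem.

Section II gives the model and the upper bound. Section III treats a rank assignment problem, which is embedded in the interpolation problem in Section IV. The main results are in Section V, followed by examples in Section VI and concluding remarks in Section VII.

## II. Preliminaries

### A. Polynomial form of the problem

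Write $A^*(z)=A(z^{-1})'$ and $\tau(z)=\prod_j(z-z_j)^{n_j}$. Let $\hat W$ be the matrix polynomial of degree at most $n$ that satisfies (1). Let

$$\psi(z)=1+\sum_{i=1}^n\psi_i(z^i+z^{-i})$$

be the multiple of $\sigma\sigma^*$ with constant term one. We use the reversed polynomials of [1] and call them $A$ and $B$.

**Proposition 1** ([4]). *There is exactly one pair of real $\ell\times\ell$ matrix polynomials $A,B$ of degree at most $n$, with $A(0)=I$ and $\det A\ne0$ in the closed disc, such that*

$$B\equiv2A\hat W \pmod\tau, \tag{4}$$

$$AB^*+BA^*=\psi M \tag{5}$$

*for a constant matrix $M>0$.*

We call this pair *admissible*. The interpolant is $F=\frac12A^{-1}B$, and $P$ will denote the corresponding solution of (2). Let $\mathbb K$ be the field generated over $\mathbb Q$ by the nodes, the entries of the $W_{j\nu}$, and the coefficients of $\sigma$.

**Lemma 2.** *The admissible pair is a nondegenerate solution of (4)–(5). Moreover, $\mathbb K(P)=\mathbb K(A,B)$, and this field has degree at most $2^{\ell^2n}$ over $\mathbb K$.*

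*Proof.* Nondegeneracy is a form of the strict convexity used in [4]. Take a real solution of the linearized equations with $\dot A(0)=0$. Put $\Delta=A^*M^{-1}A$, so that $F+F^*=\frac12\psi\Delta^{-1}$. Both $\dot F/\tau$ and $\dot\Delta/\tau^*$ are analytic in the closed disc, and the latter vanishes at zero. Integration over the circle gives

$$0=\int \operatorname{tr}\big[(\dot F+\dot F^*)\dot\Delta\big]\frac{d\theta}{|\tau|^2}
=-\frac12\int\psi\operatorname{tr}\big[(\Delta^{-1}\dot\Delta)^2\big]\frac{d\theta}{|\tau|^2}.$$

Hence $\dot\Delta=0$, so $M^{-1}\dot AA^{-1}+(M^{-1}\dot AA^{-1})^*$ is constant. Since $\dot AA^{-1}$ is analytic and vanishes at zero, $\dot A=0$. Then $\dot B=0$ as well.

By [1], the coefficient matrices $\mathbf A,\mathbf B$ of $A,B$ are $(I\mp U)(\Gamma PH'+\Sigma)\mp u$. Conversely, (2) can be rearranged as

$$P-JPJ'=\Sigma(I-HPH')\Sigma'-\tfrac12(\mathbf A\mathbf B'+\mathbf B\mathbf A'),$$

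where $2\sigma\sigma^*(I-HPH')=\psi M$. As $J$ is nilpotent, the two fields agree.

Finally, (4) makes $B$ linear in $A$, and $M$ is the constant term of the left side of (5). There remain $\ell^2n$ quadratic equations in $\ell^2n$ unknowns. Every conjugate of the admissible pair over $\mathbb K$ is a nondegenerate solution, so Bézout's theorem gives the bound. ∎

### B. Exact solvability and monodromy

Define $s$ as the least integer for which there is a tower

$$\mathbb K=\mathbb K_0\subset\mathbb K_1\subset\dots\subset\mathbb K_r\supset\mathbb K(P),\qquad[\mathbb K_{i+1}:\mathbb K_i]\le s. \tag{6}$$

Any finite procedure that computes $P$ by arithmetic, comparisons, conjugation and eigenvalue problems of size at most $s$ produces such a tower. Conversely, each step of a tower is an eigenvalue problem for a companion matrix.

We call the data *generic* if the nonzero nodes, the entries of the $W_{j\nu}$ other than $W_{00}$, and the $n$ free coefficients of $\sigma$ are algebraically independent over $\mathbb Q$. For fixed multiplicities, almost all data are generic. The word *general* means "outside a proper algebraic subset".

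Now fix $\tau$ and $\psi$, and let $\hat W$ vary over all complex matrix polynomials of degree at most $n$. Call $A$ *nonresonant* if $A(0)$ is invertible and no two zeros of $\det A$, distinct or not, have product one. Let $\mathcal Z$ be the set of complex solutions $(A,B)$ of (5) of degree at most $n$, with $A(0)=I$, $A$ nonresonant, and $\det A$ coprime to $\tau$.

**Lemma 3.** *For nonresonant $A$, the solutions $B$ of (5), with $M$ free, form a vector space of dimension $\ell^2$. Hence $\mathcal Z$ is smooth and irreducible of dimension $\ell^2(n+1)$.*

*Proof.* If $AB^*+BA^*=0$, then $A^{-1}B=-(A^{-1}B)^*$. The two sides have no common pole on the Riemann sphere, so they equal a constant skew-symmetric matrix. By a dimension count, $B\mapsto AB^*+BA^*$ therefore maps onto the Laurent polynomials $\Phi=\Phi^*$ of degree at most $n$. The preimage of $\{\psi M:M=M'\}$ has dimension $\binom\ell2+\binom{\ell+1}2=\ell^2$. ∎

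Equation (4) defines the *data map* $\mathcal Z\to\mathbb C^{\ell^2(n+1)}$, $(A,B)\mapsto\hat W$. A point at which a map is locally biholomorphic will be called *simple*. By Lemma 2, admissible pairs are simple points of the data map.

For a dominant map from an irreducible $N$-dimensional variety to $\mathbb C^N$, the monodromy group equals the Galois group [10]. We say that the map has a *symmetric set of size $b$* if this group induces all permutations on some set of $b$ sheets.

To verify this property, it suffices to find $b$ points in any one fiber, and finitely many smooth loops whose lifts pass only through simple points and permute the $b$ points by generators of $\mathfrak S_b$. Indeed, all small translates of the loops have the same effect, and almost all translates avoid any given proper algebraic subset.

## III. A rank assignment problem

In this section $\ell=2k$ and $d=2g$, with $k,g\ge1$. Fix distinct points $\zeta_1,\dots,\zeta_{4d}\in\mathbb C$. Given $\ell\times\ell$ matrices $C_i$, we seek a matrix polynomial $\gamma$ of degree less than $d$ such that

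$$\operatorname{rank}S_i\le k,\qquad S_i:=C_i+\gamma(\zeta_i),\qquad i=1,\dots,4d. \tag{7}$$

The pairs $(\gamma,C)$ satisfying (7) are parametrized by $(\gamma,S)$. They form an irreducible variety $\mathcal I$ of dimension $d\ell^2+12dk^2=4d\ell^2$, which is also the dimension of the space of all $C$. Let $b$ be the number of solutions for general $C$. The locus where some $S_i$ has rank below $k$ has codimension $2k+1\ge3$ in $\mathcal I$.

Off that locus, put $K_i=\ker S_i$ and $L_i=\operatorname{im}S_i$. The tangent space at $S_i$ to the matrices of rank $k$ is $\mathcal T_i=\{X:XK_i\subset L_i\}$. A solution is therefore simple exactly when the square linear map

$$\Theta:\{\phi:\deg\phi<d\}\to\bigoplus_i\operatorname{Hom}(K_i,\mathbb C^\ell/L_i)$$

induced by evaluation is invertible.

Put $c_i=\prod_{j\ne i}(\zeta_i-\zeta_j)^{-1}$, so that $\sum_i c_ih(\zeta_i)=0$ whenever $\deg h\le4d-2$. Under the trace pairing, the annihilator of the image of $\Theta$ consists of the tuples $\omega=(\omega_i)$ with

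$$\omega_i=c_i\Xi(\zeta_i),\quad\deg\Xi<3d,\qquad\operatorname{im}\omega_i\subset K_i,\qquad\omega_iL_i=0. \tag{8}$$

We use two known results.

(a) On $\mathbb P^1$, the subsheaves of $\mathcal O^\ell$ of rank $r\ge1$ and degree $-a\le0$ form a variety of dimension $\ell a+r(\ell-r)$ [12].

(b) Let $\lambda^i$ be partitions contained in the $\ell\times\ell$ square, of total size $2\ell e+\ell^2$. The number of maps $\mathbb P^1\to\operatorname{Gr}(\ell,2\ell)$ of degree $e$ that send given distinct points into general translates of the corresponding Schubert varieties is

$$\sum_{X}\ \prod_{x\in X,\,y\notin X}|x-y|^{-1}\ \prod_{x\in X}x^{-\ell}\ \prod_i\mathsf s_{\lambda^i}(X).$$

Here $x,y$ are roots of $x^{2\ell}=(-1)^{\ell-1}$, $X$ runs over the $\ell$-element sets of such roots, and $\mathsf s_\lambda$ is the Schur function. This is the Vafa–Intriligator formula; see [13], [14].

**Lemma 4.** *We have $b\ge2\ell\,(4^g/3)^{2k^2}$. In particular, $b\ge8$.*

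*Proof.* Apply (b) with $e=\ell g$, with the $k\times k$ square $\lambda$ at each $\zeta_i$, and with the class of a point at infinity. Call the resulting number $b_0$. Since $\mathsf s_\lambda(X)^2=|\mathsf s_\lambda(X)|^2\prod_{x\in X}x^k$ and $\prod_{x\in X}x^{2\ell}=1$,

$$b_0=\sum_X|\mathsf s_\lambda(X)|^{8g}\prod_{x\in X,\,y\notin X}|x-y|^{-1}. \tag{9}$$

Keep only the $2\ell$ terms in which $X$ consists of consecutive roots. For these, Weyl's formula gives

$$|\mathsf s_\lambda(X)|=\prod_{1\le i\le k<j\le\ell}\frac{1+\cot\theta_{ij}}{\sqrt2},\qquad\theta_{ij}=\frac{\pi(j-i)}{2\ell}.$$

The list of angles is invariant under $\theta\mapsto\frac\pi2-\theta$, and $(1+\cot\theta)(1+\tan\theta)\ge4$. Hence $|\mathsf s_\lambda(X)|^2\ge2^{k^2}$. The mean of $|x-y|^2$ over the $\ell^2$ pairs is $2+2(\ell\sin\frac\pi{2\ell})^{-2}\le3$, so $\prod|x-y|\le3^{2k^2}$. Thus $b_0$ satisfies the asserted bound.

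It remains to show that $b\ge b_0$. The graph of $\gamma$ is a subsheaf $\mathcal S$ of rank $\ell$ and degree zero in $\mathcal V_0=\mathcal O^\ell\oplus\mathcal O(d-1)^\ell$. If $E_i$ is the graph of $-C_i$, then (7) says that

$$\dim\ker\big(\mathcal S|_{\zeta_i}\to\mathcal V_0|_{\zeta_i}/E_i\big)\ge k. \tag{10}$$

We claim that, for general $E_i$, every subsheaf of rank $\ell$ and degree zero satisfying (10) is a graph.

Suppose its saturation $\bar{\mathcal S}$ has degree $e\ge0$ and meets $\mathcal O(d-1)^\ell$ in a subbundle $\mathcal S_1$ of rank $r$ and degree $a$. Then $\bar{\mathcal S}$ is determined by $\mathcal S_1$, by its image $\mathcal S_2$ in $\mathcal O^\ell$, and by a map $\mathcal S_2\to\mathcal O(d-1)^\ell/\mathcal S_1$. The sheaf of such maps has no $H^1$. By (a), the number of parameters is at most

$$\begin{aligned}
&[\ell(r(d-1)-a)+r(\ell-r)]+[\ell(a-e)+r(\ell-r)]\\
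&\qquad+(\ell-r)(\ell d-e-r)=d\ell^2-r^2-(2\ell-r)e.
\end{aligned}$$

By (10), $\dim(\bar{\mathcal S}|_{\zeta_i}\cap E_i)\ge k-e_i$ for some $e_i\ge0$ with $\sum e_i\le e$. This imposes at least $\sum(k^2-2ke_i)\ge d\ell^2-\ell e$ conditions on the $E_i$. For general $E_i$ we must therefore have $r^2+(\ell-r)e\le0$. So $r=e=0$, which proves the claim.

Now take $\ell$ copies of an exact sequence

$$0\to\mathcal O\to\mathcal O(g)\oplus\mathcal O(g-1)\to\mathcal O(d-1)\to0$$

and multiply the extension class by $\epsilon$. This deforms $\mathcal V_0$ to $\mathcal V_\epsilon\cong\mathcal O(g)^\ell\oplus\mathcal O(g-1)^\ell$. The latter is the sheaf of sections of $\mathcal O(g)^{2\ell}$ whose value at infinity lies in a fixed $\ell$-plane. Hence, for $\epsilon\ne0$ and general subspaces, the analogue of (10) has at least $b_0$ solutions.

Let $\epsilon\to0$, and let these subspaces tend to general $E_i$. The relative Quot scheme is proper, so along a subsequence the solutions converge to solutions of (10). These are simple solutions of (7). At a graph we have $H^1(\mathcal Hom(\mathcal S,\mathcal V_0/\mathcal S))=0$, so the Quot scheme is smooth over the $\epsilon$-line there. By the implicit function theorem the $b_0$ limits are distinct. ∎

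**Lemma 5.** *Let $\mathcal P$ be the set of $\ell\times\ell$ matrix polynomials of degree less than $e$ with normal rank $r\ge1$ and rank $\rho_i$ at $\zeta_i$.*

*(i) If $e=d$, then $\dim\mathcal P+\frac14\sum(\ell-\rho_i)^2\le d\ell^2$. The inequality is strict unless all $\rho_i=\ell$.*

*(ii) If $e=3d$, then $\dim\mathcal P\le\ell\sum\rho_i$. The inequality is strict unless all $\rho_i=k$.*

*Proof.* The columns span a subbundle of $\mathcal O^\ell$ of rank $r$ and some degree $-a$, which depends on $\ell a+r(\ell-r)$ parameters. The column spaces at the $\zeta_i$ add $\sum\rho_i(r-\rho_i)$ parameters. The sections of the subbundle with values in these spaces form a sheaf $\mathcal E$ of degree $-a-\sum(r-\rho_i)$.

The columns are sections of $\mathcal E(e-1)$ that span its general fiber. All line bundle summands of $\mathcal E(e-1)$ thus have nonnegative degree, and each column depends on $re-a-\sum(r-\rho_i)$ parameters. Altogether,

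$$\dim\mathcal P\le r(\ell-r)+\ell re-\sum(r-\rho_i)(\ell-\rho_i).$$

Since $(\ell-\rho_i)^2\le(\ell-r)^2+2(r-\rho_i)(\ell-\rho_i)$, the left side in (i) is at most

$$d\ell^2-(d-1)r(\ell-r)-\tfrac12\sum(r-\rho_i)(\ell-\rho_i).$$

For $e=3d$ we obtain

$$\dim\mathcal P-\ell\sum\rho_i\le-(d-1)r(\ell-r)-\sum(\rho_i-r/2)^2.$$

Both assertions follow because $d\ge2$. ∎

**Proposition 6.** *The monodromy group of (7) is $\mathfrak S_b$.*

*Proof.* We show that the group is doubly transitive and contains a transposition.

*Step 1: double transitivity.* Let $\Phi$ be a matrix of corank $c$. We count the matrices $S$ for which both $S$ and $S+\Phi$ have rank $k$. The two kernels meet in a subspace of $\ker\Phi$, of dimension $j$ say, and so depend on $j(c-j)+2k(k-j)$ parameters. The matrix $S$ is prescribed on their sum, which leaves $j\ell$ parameters. The total is at most $2k^2+c^2/4$.

Now consider triples $(\gamma,\gamma+\phi,C)$ consisting of two distinct solutions for the same $C$, with all ranks equal to $k$. By Lemma 5(i), the triples with some $\phi(\zeta_i)$ singular form a set of dimension less than $2d\ell^2+8dk^2=4d\ell^2$. They do not occur for general $C$.

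The remaining triples are parametrized by $\gamma$, $\phi$, and the idempotents $-\phi(\zeta_i)^{-1}S_i$ of rank $k$. They form an irreducible variety, so the group is doubly transitive.

*Step 2: a fold.* The map $\Theta$ depends only on $(K,L)\in\operatorname{Gr}(k,\ell)^{8d}$, a variety of dimension $8dk^2$. It is invertible somewhere, because $b>0$. It is singular when $L_i=K_i$ for all $i$, as $\phi=I$ shows. So it is singular along a hypersurface, of which we fix a component. We claim that at a general point of this component:

- (A) the kernel of $\Theta$ is spanned by one $\phi$, and every $\phi(\zeta_i)$ is invertible;
- (B) a nonzero tuple (8) has $\operatorname{im}\omega_i=K_i$ for every $i$.

For $\Phi$ of corank $c$, the pairs $(K_i,L_i)$ with $\Phi K_i\subset L_i$ and $\dim(K_i\cap\ker\Phi)=j$ depend on $j(c-j)+k(k-j)+kj\le k^2+c^2/4$ parameters. By Lemma 5(i), the triples $(K,L,\phi)$ with $0\ne\phi\in\ker\Theta$ form a set of dimension at most $8dk^2$. Those with some $\phi(\zeta_i)$ singular form a set of dimension less than $8dk^2$. Since $\phi$ can be scaled, (A) follows.

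In (8), a matrix $\omega_i$ of rank $\rho_i$ imposes $\ell\rho_i$ conditions on $(K_i,L_i)$. So (B) follows in the same way from Lemma 5(ii).

Let $\mathcal R\subset\mathcal I$ be the irreducible hypersurface lying over the chosen component. In adapted bases, $S_i=\operatorname{diag}(0,D_i)$, and the invertible blocks $D_i$ vary freely on $\mathcal R$. Condition (7) is locally the vanishing of Schur complements. Along $\gamma+y\phi$ these equal

$$-y^2\phi_{12}(\zeta_i)D_i^{-1}\phi_{21}(\zeta_i)+O(y^3).$$

By (A), the off-diagonal blocks of $\phi(\zeta_i)$ are invertible. For general $D_i$ the quadratic term therefore lies outside the image of $\Theta$. Thus a general point $(\gamma,C)$ of $\mathcal R$ is an ordinary fold. The closure of the image of $\mathcal R$ is a hypersurface $\mathcal B$, with conormal $\omega$ at $C$.

*Step 3: no other sheet branches along $\mathcal B$.* Near a general $C\in\mathcal B$, choose coordinates $(y,x)$ with $\mathcal B=\{y=0\}$. A cycle of length $e$ of the local monodromy is a solution $\tilde\gamma$ that is meromorphic in $(v,x)$, where $v^e=y$. Since $C$ is general, the associated spaces $\tilde K_i,\tilde L_i,\tilde{\mathcal T}_i$ extend holomorphically to $v=0$. By (B), at $C$ we have

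$$\omega\ \text{annihilates}\ \textstyle\bigoplus\tilde{\mathcal T}_i\quad\Longrightarrow\quad\tilde K_i=K_i\ \text{for all } i. \tag{11}$$

Suppose first that $\tilde\gamma=v^{-a}(\gamma_0(x)+O(v))$, with $a>0$ and $\gamma_0\ne0$. For $v\ne0$, the derivative of $\tilde\gamma$ vanishes in the directions $\dot C\in\bigoplus\tilde{\mathcal T}_i$. For a holomorphic section $\dot C$ of this bundle, its leading term is

$$-(a/e)\,v^{-a-e}\gamma_0\,dy(\dot C).$$

So $dy(\dot C)=0$ at $v=0$, and (11) applies. Since $(C_i+\tilde\gamma(\zeta_i))\tilde K_i=0$, we get $\gamma_0(\zeta_i)K_i=0$ for all $i$. This contradicts (A).

Thus $\tilde\gamma$ has a finite limit. All its ranks equal $k$, since lower ranks occur in codimension at least three. If the limit is simple, then $e=1$.

If it is not simple, the differential of the projection of $\mathcal I$ is not onto there. Its image contains the tangent space of $\mathcal B$, because $\tilde\gamma(0,x)$ is a section over $\mathcal B$, and so equals that space. The image also contains $\bigoplus\tilde{\mathcal T}_i$. By (11), $(\tilde\gamma-\gamma)(\zeta_i)K_i=0$ for all $i$, and (A) gives $\tilde\gamma=\gamma$ at $C$.

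The monodromy around $\mathcal B$ is therefore a transposition. ∎

## IV. Embedding in the interpolation problem

Let $\ell=2k$ and $n\ge8$. Put $g=\lfloor n/8\rfloor$, $d=2g$ and $p=n-g$.

### A. Contracting the nodes and spectral zeros

We shrink the nodes and spectral zeros by a factor $\eta$ and rescale the coefficients of $[A,B]$. For $\ell\times2\ell$ matrices $Y_0,\dots,Y_n$, define

$$Y^+(t)=\sum_{a=0}^n\eta^{2(a-p)_+}Y_at^a,\qquad Y^-(t)=\sum_{a=0}^n\eta^{2(p-a)_+}Y_at^{n-a},$$

where $a_+=\max(a,0)$. Let $q(t)=t^n+q_1t^{n-1}+\dots+q_n$. Let $\mathcal X$ be the set of all $(\eta,q,Y)$ such that

$$Y^+\mathcal J(Y^-)'\equiv qM\pmod{t^{n+1}},\qquad\mathcal J=\begin{bmatrix}0&I\\I&0\end{bmatrix}, \tag{12}$$

where $M$ is the coefficient of $t^n$ on the left. These are $n\ell^2$ equations.

For $\eta\ne0$, put $[A(z),B(z)]=Y^+(z/\eta)$. Then

$$Y^-(t)=\eta^{2p}t^n[A,B]\big(1/(\eta t)\big).$$

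Since $AB^*+BA^*$ is invariant under $*$, (12) is equivalent to (5) with $\psi_i=\eta^iq_i$ and a rescaled $M$. For $\eta=0$, the polynomials $Y^+$ and $Y^-$ have degrees at most $p$ and $g$, they share the top coefficient $Y_p$, and (12) is an equality.

Write $Y^+=[A^+,B^+]$. Where $\det A^+$ is coprime to $\tau$, define the data by $B^+\equiv2A^+\hat W\pmod{\tau(t)}$. For $\eta\ne0$, this is interpolation at the nodes $\eta z_j$. Multiplying $Y$ on the left by a constant invertible matrix preserves both (12) and the data. We may therefore normalize $A^+(0)=I$ when needed.

We must make sure that the solutions constructed at $\eta=0$ lie on the same component of $\mathcal X$ as the admissible pairs. Let $\mathcal U\subset\mathcal X$ be the open set where $\eta\ne0$ and $A$ is nonresonant. Let $\mathcal N\subset\mathcal X$ be the set where $\eta=0$ and

$$v\mapsto v\mathcal J(Y^-)' \tag{13}$$

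maps the polynomial rows of degree less than $p$ onto those of degree less than $n$.

**Lemma 7.** *At every point of $\mathcal N$, the set $\mathcal X$ is smooth of codimension $n\ell^2$, and $\mathcal U$ is dense in a neighborhood of the point.*

*Proof.* At $\eta=0$, the equations are affine in $Y_0,\dots,Y_{p-1}$, with linear part (13). This gives smoothness. It also shows that $\mathcal N$ is an affine bundle over a Zariski open subset of an affine space, and hence is connected. So only one component of $\mathcal X$ meets $\mathcal N$.

By Lemma 3, $\mathcal U$ is irreducible, so its closure is a component. Consider the points with $Y_a=[\alpha_aI,\beta_aI]$ and $M\ne0$. Here (12) merely determines $q$, so these points form an irreducible set. Its general member lies in $\mathcal U$. Its members with $\eta=0$ and $Y^-=[t^gI,(t^g+1)I]$ lie in $\mathcal N$, because $t^g$ and $t^g+1$ are coprime and $p\ge g$. Thus the closure of $\mathcal U$ meets $\mathcal N$. ∎

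### B. Solutions obtained from rank assignment

In feedback terms, the following construction assigns closed-loop poles of geometric multiplicity $k$, and $\gamma$ plays the role of a Youla parameter.

Choose the $\zeta_i$ away from the zeros of $\tau$, and put $\chi(t)=\prod_{i=1}^{8g}(t-\zeta_i)$. Fix a monic multiple $q$ of $\chi$, of degree $n$, with $q/\chi$ coprime to $\chi\tau$. For general $C$ and a solution $\gamma$ of (7), let

$$T(t)=\sum_i\frac{c_iS_i}{t-\zeta_i}=\sum_i\frac{c_iC_i}{t-\zeta_i}+\frac{\gamma(t)}{\chi(t)}=\sum_{j\ge1}T_jt^{-j}.$$

The matrices $T_1,\dots,T_{6g}$ depend only on $C$, and they take arbitrary values as $C$ varies. Hence the block Hankel matrix $(T_{i+j-1})_{i,j=1}^{3g}$ is invertible.

Consider pairs of polynomial rows $(v_1,v_2)$ with $\deg v_1\le3g$ and $v_1T+v_2=O(t^{-3g})$ at infinity. They form a space of dimension at least $2\ell$. By the Hankel condition, a pair is determined by the coefficient of $t^{3g}$ in $v_1$ and that of $t^{-3g}$ in $v_1T+v_2$. So there are unique $2\ell\times\ell$ polynomials $V_1,V_2$, depending only on $C$, such that $\Omega:=V_1T+V_2$ satisfies

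$$\begin{bmatrix}t^{-3g}V_1&t^{3g}\Omega\end{bmatrix}\longrightarrow\begin{bmatrix}I&\frac12I\\-I&\frac12I\end{bmatrix}\qquad(t\to\infty). \tag{14}$$

The polynomial $\det[V_1,V_2]=\det[V_1,\Omega]$ has a nonzero limit at infinity, so $[V_1,V_2]$ is unimodular. Let $\Lambda=[\Lambda_1,\Lambda_2]$ consist of the last $\ell$ rows of its inverse. Then

$$\Lambda V_1=0,\qquad\Lambda\Omega=I,\qquad\Lambda=t^{3g}[I,I]+\text{lower terms}.$$

A common translation of the $\zeta_i$ translates $\Lambda$. We may thus assume that the $\zeta_i$ were chosen so that $\det\Lambda_1$ is coprime to $\tau$ for general $C$.

Next, let $N$ be the monic $\ell\times\ell$ polynomial of degree $4g$ with $\operatorname{im}N(\zeta_i)\subset K_i$ for all $i$. This is a square linear system. It is nonsingular when half of the $K_i$ equal one subspace and the rest equal a complement, and hence for general $K_i$.

Comparing degrees gives $\det N=\chi^k$. Consequently $\operatorname{im}N(\zeta_i)=K_i$, and $\chi N^{-1}$ is a polynomial. The product $TN$ is also a polynomial. It is right coprime with $N$, because $T$ has McMillan degree $8gk=\deg\det N$. Hence $Q:=\Omega N$ is a polynomial of degree $g$ with a polynomial left inverse.

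Define

$$Y^+=qN^{-1}\Lambda,\qquad Y^-=2(\mathcal JQ)'. \tag{15}$$

**Lemma 8.** *For general $C$, formula (15) gives $b$ points of $\mathcal N$ that remain distinct after normalization and have the same data $\hat W$.*

*Proof.* The polynomials (15) have degrees $p$ and $g$ and top coefficient $[I,I]$. They satisfy $Y^+\mathcal J(Y^-)'=2qI$. Their data $\hat W\equiv\frac12\Lambda_1^{-1}\Lambda_2$ depend only on $C$. The function $\Omega=Q(\Lambda Q)^{-1}$ is unaffected by normalization and determines $\gamma$.

It remains to check that (13) is onto. Given a row $r$ of degree less than $n$, choose a polynomial row $v$ with $vQ=r$. The polynomial matrix $\chi[I,-T][V_1,V_2]^{-1}$ annihilates $Q$, and its product with $V_1$ is $\chi I$. Subtracting multiples of its rows, we arrange that $\deg vV_1<8g$. Since $v\Omega=rN^{-1}$, (14) gives

$$\deg v\le\max(5g-1,\,n-g-1)=p-1.\qquad∎$$

**Lemma 9.** *After normalization, the points (15) are simple points of the map $(\eta,q,Y)\mapsto(\eta,q,\hat W)$.*

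*Proof.* By Lemma 7, the normalized part of $\mathcal X$ is smooth at these points and has the dimension of the target. Take a tangent vector $\dot Y$ that leaves $\eta$, $q$ and $\hat W$ fixed. It suffices to show that $\dot Y$ is a constant left multiple of $Y$.

Since the data are fixed, $\dot Y^+V_1=\tau\kappa$ for a polynomial $\kappa$ of degree less than $d$. Put $\dot Q=\frac12\mathcal J(\dot Y^-)'$ and $\dot N=\Lambda\dot Q$. The linearization of (12) is

$$\dot Y^+Q+qN^{-1}\dot N=\tfrac12q\dot M. \tag{16}$$

Multiplication by $N^{-1}$ on the right shows that

$$\tau\kappa T+qN^{-1}\dot NN^{-1}\quad\text{is a polynomial}. \tag{17}$$

Multiplication by $N$ on the left then shows that $\tau N\kappa T$ is a polynomial, so $N(\zeta_i)\kappa(\zeta_i)S_i=0$. Thus $\Xi=N\kappa$ satisfies (8). Since $\Theta$ is invertible, $\kappa=0$.

The top coefficient of $\dot Y^+V_1=0$ shows that $\dot Y_p$ is a left multiple of $[I,I]$. Subtracting that multiple of $Y$, we may assume $\dot Y_p=0$. Then $\dot M=0$, $\deg\dot Q<g$ and $\deg\dot N<4g$. Put

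$$\dot\Omega=(\dot Q-\Omega\dot N)N^{-1}.$$

By (17), $q\dot\Omega$ is a polynomial. The finite poles of $\dot\Omega$ are zeros of $\chi$, so $\chi\dot\Omega$ is a polynomial too. Moreover, $\Lambda\dot\Omega=0$ and $\dot\Omega=O(t^{-3g-1})$. Hence $\chi\dot\Omega=V_1\phi$ for a polynomial $\phi$ of degree less than $d$.

Taking residues in $\dot\Omega N+\Omega\dot N=\dot Q$, we obtain

$$\phi(\zeta_i)N(\zeta_i)+S_i\dot N(\zeta_i)=0.$$

This says that $\phi(\zeta_i)K_i\subset L_i$, so $\phi=0$ and $\dot Q=QN^{-1}\dot N$. As $Q$ has a polynomial left inverse, the strictly proper function $N^{-1}\dot N$ is a polynomial. It therefore vanishes, and $\dot Q=0$. Now (16) and $\kappa=0$ give $\dot Y^+[V_1,\Omega]=0$, whence $\dot Y^+=0$. ∎

## V. Main results

From now on $\ell\ge2$ may be odd. Put $k=\lfloor\ell/2\rfloor$ and $g=\lfloor n/8\rfloor$, and let $b$ be the number of Section III for these values.

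**Proposition 10.** *Let $\ell\ge2$ and $n\ge8$. Suppose that the nonzero nodes and the free coefficients of $\sigma$ are algebraically independent over $\mathbb Q$. Then the data map of $\mathcal Z$ has a symmetric set of size $b$.*

*Proof.* First let $\ell$ be even. By Proposition 6, there are finitely many loops of general matrices $C$ that generate $\mathfrak S_b$. The construction (15) is rational in $(\gamma,C)$. By Lemmas 8 and 9, it turns these loops into loops of $(\eta,q,\hat W)$, with $\eta=0$ and $q$ constant. Their lifts pass through simple points and permute the $b$ points (15) in the same way.

Translate these loops slightly. By Lemma 7, for almost every translation the lifts lie in $\mathcal U$. We can also arrange that the new constant values of $\eta,q_1,\dots,q_n$ are algebraically independent over the field of the nodes. This proves the assertion for the nodes $\eta z_j$ and the coefficients $\psi_i=\eta^iq_i$.

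An automorphism of $\mathbb C$ carries these algebraically independent numbers to the given nonzero nodes and the given $\psi_i$. It preserves the Galois group as a permutation group, so the assertion follows.

For odd $\ell$, put $\sigma_*(z)=z^n\sigma(z^{-1})$ and map the variety $\mathcal Z$ for $\ell-1$ channels by

$$(A,B)\mapsto(A\oplus\sigma_*,\,B\oplus\sigma_*).$$

The data become $\hat W\oplus\frac12$. The points sent to simple points of the $\ell$-channel variety form a Zariski open set. By Lemma 2, this set contains $A=B=\sigma_*I$. We may therefore choose the loops for $\ell-1$ channels so that their lifts stay in this set. ∎

**Theorem 11.** *Let $\Sigma(z)=\sigma(z)I$.*

*(i) For all data, $s\le[\mathbb K(P):\mathbb K]\le2^{\ell^2n}$.*

*(ii) Let $\ell\ge2$ and $n\ge8$. For every choice of multiplicities and all generic data,*

$$s\ge b\ge(4^g/3)^{2k^2}.$$

*In particular, $s=2^{\Theta(\ell^2n)}$ for such data, with absolute constants in the exponent.*

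*Proof.* Part (i) is Lemma 2.

For (ii), suppose first that $W_{00}$ is not normalized and that its entries are algebraically independent together with the other data. The admissible pair is then a generic point of $\mathcal Z$ over the field generated by the nodes and $\sigma$. So the Galois group of the normal closure of $\mathbb K(A,B)/\mathbb K$ contains the monodromy group of the data map. By Proposition 10, it has the alternating group $\mathfrak A_b$ as a subquotient. This group is simple, since $b\ge8$.

On the other hand, the Galois group of the normal closure of a tower (6) has a subnormal series whose factors embed in $\mathfrak S_s$. A simple subquotient of the group is a subquotient of one of these factors. Hence $b!/2\le s!$, and $s\ge b$.

Now take generic normalized data. Choose a real lower triangular $G$ and a real skew-symmetric $K$ whose free entries are algebraically independent over $\mathbb K$. Replace $F$ by $GFG'+K$. The admissible pair becomes

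$$(GAG^{-1},\ GBG'+2GAG^{-1}K).$$

The matrices $G,K$ and the old data are recovered from the new data by arithmetic and a Cholesky factorization. So the new data are algebraically independent, and a tower (6) for the old problem gives one for the new problem with steps of degree at most $\max(s,2)$. Thus $s\ge b$ again.

By Lemma 4, $\log_2b\ge4k^2(g-\frac45)$. Since $2k\ge2\ell/3$ and $g-\frac45\ge n/75$, the last assertion follows. ∎

The two bounds together limit reductions to problems with fewer channels.

**Corollary 12.** *Let $\ell\ge2$, $n\ge8$, and let the data be generic. Suppose that a finite procedure computes $P$ exactly. Suppose it uses arithmetic, eigenvalue problems of size less than $b$, and calls that return the admissible solution of other instances of (2) with scalar spectral-zero polynomials. Then some call has $\ell_1$ channels and order $n_1$ with*

$$\ell_1^2n_1\ge4k^2\left(g-\tfrac45\right).$$

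*In particular, a reduction to scalar problems needs one of order $\Omega(\ell^2n)$.*

*Proof.* By Theorem 11(i), each call extends the current field by degree at most $2^{\ell_1^2n_1}$. By (ii), some step has degree at least $b$. ∎

The obstruction also occurs for rational input.

**Corollary 13.** *Let $\ell\ge2$ and $n\ge8$, and fix the multiplicities. Among the data with real nodes, the rational data with $s\ge b$ are dense.*

*Proof.* At a generic data point, choose a rational linear combination $\xi$ of the entries of $P$ that generates $\mathbb K(P)$. Let $f$ be its minimal polynomial, with coefficients regarded as rational functions of the data. The relation $f(\xi)=0$ is a semialgebraic condition over $\mathbb Q$ that holds at a generic point. It therefore holds in a neighborhood. By Hilbert's irreducibility theorem [15, Chapter 9], this neighborhood contains rational points at which $f$ stays irreducible with the same Galois group. The proof of Theorem 11 shows that this group rules out every tower with steps of degree less than $b$. ∎

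## VI. Some examples

### A. Four channels

Consider covariance extension with $\ell=4$ and $n=16$, so that $P$ is $64\times64$. A standard Riccati equation of this order needs an eigenvalue problem of size 128. For generic data, Theorem 11 gives $s\ge(16/3)^8>650{,}000$.

### B. A check of the count

For $\ell=2$, only the four sets of consecutive roots contribute to (9), and $b_0=2^{4g-1}$. In this case (7) consists of the equations $\det(C_i+\gamma(\zeta_i))=0$. Their quadratic parts $\det\gamma(\zeta_i)$ span a space of dimension $4g-1$, so Bézout's theorem gives $b\le2^{4g-1}$. The two bounds agree.

### C. Low order

Some restriction on $n$ is necessary. For covariance extension with $n=1$ and $\sigma(z)=z+\sigma_1$, equation (2) reads

$$P=\sigma_1^2(P-P^2)+W_{01}W_{01}'.$$

For generic data it is solved by diagonalizing $W_{01}W_{01}'$ and extracting square roots. Hence $s\le\max(\ell,2)$.

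Similarly, Proposition 6 does not extend to $d=1$. For $k=2$, that case is Derksen's problem of four conditions in $\operatorname{Gr}(4,8)$, which has six solutions and Galois group $\mathfrak S_4$ [11], [16].

## VII. Concluding remarks

For $\ell\ge2$, $n\ge8$ and generic data, an exact solution of the multivariable CEE requires eigenvalue problems of size exponential in $\ell^2n$, even with scalar spectral zeros. The result concerns exact finite procedures. It does not restrict the speed at which continuation or convex optimization approximates the solution.

We have not determined the whole Galois group of (2), nor the growth of $s$ with $\ell$ for $2\le n\le7$. For large $\ell$ and $n$, our bounds place $(\log_2s)/(\ell^2n)$ between $\frac18-o(1)$ and $1$. The exact constant is left open.
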